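# Summing free non-Hermitian random variables: the central limit theorem in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a normalized sum of free, centered, square-integrable operators with non-degenerate covariance. The summands need not be normal, bounded or identically distributed. We bound the total variation distance between the Brown measure of the sum and the elliptic law; the bound tends to zero under Lindeberg's condition. For $L$ identically distributed summands with a moment of order $p>2$, the distance is $O(L^{-\alpha})$, where $\alpha=\min\{\frac{p-2}4,\frac12\}$ in general and $\alpha=\min\{\frac{p-2}3,\frac12\}$ for normal summands. Both exponents are optimal. For summands of small norm, such as zero-drift unitaries with small weights, the Brown measure is a positive analytic density on a convex analytic domain. For bounded identically distributed summands and large $L$, the corrections of all orders in $L^{-1/2}$ form a convergent series. These results strengthen the central limit theorem of Jarosz.

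## I. Introduction

### A. Model

#### 1. Definition of the model

Let $\mathcal M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. We study
$$S=x_1+\dots+x_L,\tag{1}$$
where the $x_l\in L^2(\mathcal M,\tau)$ are $*$-free. We assume throughout that
$$\tau(x_l)=0,\qquad \sum_l\tau(x_l^*x_l)=1,\qquad \gamma\equiv\sum_l\tau(x_l^2),\quad|\gamma|\le\gamma_0<1 .\tag{2}$$
Constants $C,c>0$ depend only on $\gamma_0$ unless stated otherwise.

Two special cases recur. In the *unitary model*, $x_l=w_lu_l$ with complex weights $w_l$ and unitaries $u_l$. In the *identically distributed model*,
$$S_L=L^{-1/2}\big(x^{(1)}+\dots+x^{(L)}\big),\tag{3}$$
where the $x^{(l)}$ are free copies of a centered operator $x$ with $\|x\|_2=1$ and $|\tau(x^2)|<1$.

#### 2. Mean spectral density and the thermodynamic limit

The Brown measure of $S$ is the probability measure $\mu_S$ with $\int\log|z-\xi|\,d\mu_S(\xi)=\tau\log|z-S|$ [2]. In the sense of distributions,
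$$\int\frac{d\mu_S(\xi)}{z-\xi}=\lim_{\eta\downarrow0}\tau\big[(|z-S|^2+\eta^2)^{-1}(z-S)^*\big],\tag{4}$$
and $\mu_S$ is obtained by applying $\pi^{-1}\partial_{\bar z}$ to (4).

Independent, conjugation-invariant unitary random matrices with deterministic limiting spectral laws are asymptotically free [3]. For their weighted sums, $\mu_S$ is therefore the mean spectral density as computed in [1], where the matrix size tends to infinity before $\eta\downarrow0$. We keep this order of limits.

#### 3. The elliptic law

Put
$$a_\gamma(z)=\frac{\bar z-\bar\gamma z}{1-|\gamma|^2},\qquad t_\gamma=1-|a_\gamma|^2,\qquad \rho_\gamma=\frac1{\pi(1-|\gamma|^2)} .\tag{5}$$
The elliptic law $\nu_\gamma$ has the constant density $\rho_\gamma$ on the ellipse $\mathcal D_\gamma=\{t_\gamma>0\}$. We write $\Omega=2\mathcal D_\gamma$ and $d(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, the supremum being over Borel sets.

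The size of the summands is measured by
$$\Lambda_p=\sum_l\tau\big(\min\{|x_l|^2,|x_l|^p\}\big),\qquad p>2 .\tag{6}$$
By Jensen's inequality and (2), $\Lambda_3\le\Lambda_{7/2}^{2/3}\le\Lambda_4^{1/2}$.

### B. Motivation

#### 1. Non-Hermitian central limit theorems

Jarosz [1] found the limit $\nu_\gamma$, and the correction of order $L^{-1/2}$, for the model (3) with unitary $x$. His method is to solve the quaternion addition law order by order, and it gives no estimate of the remainder. A formal non-Hermitian central limit theorem appears earlier in Feinberg and Zee [4].

The Brown measure is not continuous under convergence of $*$-moments, so Voiculescu's free central limit theorem does not imply these statements. Rigorous results are available for $R$-diagonal summands, where the Haagerup–Larsen formula [5] reduces the problem to a Hermitian one [6, 7]. Brown measures of free sums have also been determined when one term is elliptic [8] or $R$-diagonal [9], and, under further conditions, for $x+iy$ with $x$ self-adjoint and $y$ free Poisson [10]. The summands in (1) need not have any of these forms.

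#### 2. The Hermitian theory

For self-adjoint summands much more is known. Bercovici and Voiculescu [11] discovered superconvergence, and Wang [12] proved local limit theorems. Chistyakov and Götze [13] obtained asymptotic expansions, as well as the rate $L^{-1/2}$ in Kolmogorov distance under a third moment. The operator-valued Berry–Esseen bounds of [14] apply to the Hermitization of $S$, but they diverge as $\eta\downarrow0$ and so do not control $\mu_S$.

#### 3. What is proved here

Under (2) we prove
$$d(\mu_S,\nu_\gamma)\le\begin{cases}C\Lambda_4^{1/2}&\text{for arbitrary summands},\\ C\Lambda_{7/2}^{2/3}&\text{for normal summands},\\ C\Lambda_3=C\sum_l|w_l|^3&\text{in the unitary model}.\end{cases}\tag{7}$$
The resulting exponents for (3) are optimal. In contrast with the Hermitian case, a third moment does not give the rate $L^{-1/2}$. The smallest order of moment that guarantees this rate is $4$ in general and $7/2$ for normal operators.

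### C. Plan of the paper

**Section II** proves the quaternion addition law in a form valid for unbounded operators.

**Section III** solves the master equations for summands of small norm (Theorem 1) and gives the convergent expansion (Theorem 2).

**Section IV** proves (7) (Theorem 3), an expansion under finitely many moments (Theorem 4), and the optimal rates (Theorem 5).

**Section V** summarizes the results and lists open problems.

## II. Quaternion free probability

### A. The Green function

As in [1], we identify $q=(\zeta,\eta)\in\mathbb V\equiv\mathbb C\times\mathbb R$ with the matrix $\begin{pmatrix}\zeta&i\eta\\ i\eta&\bar\zeta\end{pmatrix}$. We call $\operatorname{ht}q=\eta$ its height and put $\mathbb V_+=\{\eta>0\}$. The matrix norm of $q$ is its Euclidean length $|q|$, and $q^{-1}=(\bar\zeta,-\eta)/|q|^2$. Since $\mathbb V$ consists of the symmetric quaternion matrices, $qq'q\in\mathbb V$ for $q,q'\in\mathbb V$.

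Let $E=\mathrm{id}\otimes\tau$. The norms $\|\cdot\|_p$ on $M_2(\mathcal M)$ refer to the normalized trace. The *rank* of an operator is the trace of its support projection. Sums and products are taken in the algebra of affiliated operators.

For $X=\operatorname{diag}(x,x^*)$ and $q\in\mathbb V_+$,
$$\Gamma_x(q)\equiv(q-X)^{-1}=\begin{pmatrix}K(\zeta-x)^*&-i\eta K\\-i\eta\tilde K&(\zeta-x)K\end{pmatrix},\tag{8}$$
where $K=(|\zeta-x|^2+\eta^2)^{-1}$ and $\tilde K=(|(\zeta-x)^*|^2+\eta^2)^{-1}$. This resolvent is analytic in $q$ and has norm at most $1/\eta$. Since $\tau K=\tau\tilde K$, the Green function $\mathcal G_x=E\Gamma_x$ takes values in $\mathbb V$, and
$$E[\Gamma_x^*\Gamma_x]=\|\Gamma_x\|_2^2\,\mathbf 1,\qquad \operatorname{ht}\mathcal G_x(q)=-\|\Gamma_x(q)\|_2^2\operatorname{ht}q .\tag{9}$$
These formulas hold at every $q\in\mathbb V$ where $q-X$ has a bounded inverse.

### B. The addition law

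For bounded operators, the next lemma follows from the subordination theorem of [15]. We give a direct proof using the expansion in centered resolvents of Haagerup and Lehner [16].

**Lemma 1.** *Suppose that $\omega_l\in\mathbb V_+$ and $\mathcal G_{x_l}(\omega_l)=g$ for all $l$. If $q=\sum_l\omega_l-(L-1)g^{-1}$ lies in $\mathbb V_+$, then $\mathcal G_S(q)=g$.*

*Proof.* Put $f=g^{-1}$ and $T_l=\Gamma_{x_l}(\omega_l)f-1$. The $T_l$ are bounded, centered and free over $M_2(\mathbb C)$. By (9), $E[T_l^*T_l]$ is a scalar $k_l\ge0$, and $\operatorname{ht}f=(1+k_l)\operatorname{ht}\omega_l$. With $\pi_l=k_l/(1+k_l)$ this gives $\operatorname{ht}q=(1-\sum_l\pi_l)\operatorname{ht}f$. Hence $\sum_l\pi_l<1$.

Consider the products $T_{l_1}\cdots T_{l_n}$, $n\ge0$, in which neighboring indices differ. By freeness they are mutually orthogonal, have squared $L^2$ norms $k_{l_1}\cdots k_{l_n}$, and are centered for $n\ge1$. Since $k_l=\sum_{j\ge1}\pi_l^j$, the squared norms add up to $(1-\sum_l\pi_l)^{-1}$. The sum $W$ of all these products thus converges in $L^2$, and $EW=1$.

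Let $W_l$ be the sum of the products that do not begin with $T_l$. Then $W=(1+T_l)W_l$, so $(\omega_l-X_l)W=fW_l$. Also $\sum_l(W-W_l)=W-1$. Therefore
$$\Big(q-\sum_lX_l\Big)W=f\Big(\sum_lW_l-(L-1)W\Big)=f .$$
So $\Gamma_S(q)=Wg$, and we apply $E$. ∎

To reach $\eta=0$ we use the inverse function theorem, as is done in [10].

**Lemma 2.** *Let $\mathcal B_l$ be real-analytic maps from an open subset of $\mathbb V$ to $\mathbb V_+$ with $\mathcal G_{x_l}(\mathcal B_l(g))=g$, and put*
$$\mathcal B(g)=\sum_l\mathcal B_l(g)-(L-1)g^{-1}.\tag{10}$$
*Suppose that $\mathcal B(g_*)=(z_*,0)$ and that $D\mathcal B(g_*)$ is invertible. Let $a(z)$ be the first coordinate of the local inverse $\mathcal B^{-1}(z,0)$. Then, near $z_*$, the measure $\mu_S$ has Cauchy transform $a$ and real-analytic density $\pi^{-1}\partial_{\bar z}a$.*

*Proof.* Lemma 1 gives $\mathcal G_S(z,\eta)=\mathcal B^{-1}(z,\eta)$ for $z$ near $z_*$ and small $\eta>0$. Now use (4) and (8). ∎

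### C. The $R$-transform of a small operator

**Lemma 3.** *Let $\|y\|\le\epsilon\le10^{-3}$, $Y=\operatorname{diag}(y,y^*)$ and $Y^\circ=Y-EY$. There is a holomorphic map $\mathcal R_y$ on $\{g\in M_2(\mathbb C):\|g\|<10\}$ with the following properties.*

1. *$\|\mathcal R_y(g)-EY-E[Y^\circ gY^\circ]\|\le C\tau|y|^3$, with an absolute constant.*
2. *It maps points of $\mathbb V$ to $\mathbb V$ and commutes with conjugation by $\operatorname{diag}(1,-1)$. For diagonal $g$, its $(1,1)$ entry depends only on $g_{11}$.*
3. *For $0\ne g\in\mathbb V$, the point $\omega=g^{-1}+\mathcal R_y(g)$ satisfies $\|\Gamma_y(\omega)\|\le2|g|$ and $\mathcal G_y(\omega)=g$. In particular, $\omega\in\mathbb V_+$ if $\operatorname{ht}g<0$.*

*Proof.* The map
$$r\mapsto\sum_{n\ge1}E\big[(Y^\circ-r)\big(g(Y^\circ-r)\big)^n\big]\tag{11}$$
is a contraction of the ball $\|r\|\le\epsilon$, on which $\|g(Y^\circ-r)\|\le30\epsilon$. Its fixed point $r$ is holomorphic in $g$. Put $\mathcal R_y=EY+r$.

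By the Neumann series, for $0\neq g\in\mathbb V$ and $r\in\mathbb V$ the map (11) equals
$$r\mapsto r+g^{-1}\big[\mathcal G_y(g^{-1}+EY+r)-g\big]g^{-1}.$$
It therefore preserves $\mathbb V$, and property 3 follows. The rest of property 2 is seen by iterating (11) from $r=0$.

Hölder's inequality and $\|EA\|\le2\|A\|_1$ give $\|r\|\le21(\|y\|_2^2+\|r\|^2)$, so $\|r\|\le C\|y\|_2^2$. The term $n=1$ of (11) is $E[Y^\circ gY^\circ]+rgr$. The other terms have total norm at most $C\|Y^\circ-r\|_3^3$. Since $\|y\|_2\le\|y\|_3\le1$, property 1 follows. ∎

The map $\mathcal R_y$ is the $M_2(\mathbb C)$-valued $R$-transform. Its Taylor series is [3, Ch. 9] $\mathcal R_y=\sum_{n\ge1}\mathcal K_n^y$, where $\mathcal K^y_1=EY$ and
$$[\mathcal K_n^y(g)]_{i_1i_n}=\sum_{i_2,\dots,i_{n-1}}\mathsf k_n(Y_{i_1i_1},\dots,Y_{i_ni_n})\,g_{i_1i_2}\cdots g_{i_{n-1}i_n}.\tag{12}$$
Here $\mathsf k_n$ is the scalar free cumulant. Its expression through moments has at most $4^n$ terms, with coefficients of modulus at most $4^n$. Hölder's inequality thus gives
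$$\|\mathcal K^y_n(g)\|\le320^n\,\tau|y|^n\qquad(\|g\|<10).\tag{13}$$

## III. Summing operators of small norm

### A. The master equations

Let $\|y_l\|\le\epsilon$ for $l=1,\dots,L$, and put $y_l^\circ=y_l-\tau(y_l)$. Later the $y_l$ will be truncations of the $x_l$, so we allow (2) to hold only approximately. Define
$$\delta=\Big|\sum_l\tau(y_l)\Big|+\Big|\sum_l\tau\big((y_l^\circ)^2\big)-\gamma\Big|+\Big|\sum_l\|y_l^\circ\|_2^2-1\Big|+\sum_l\tau|y_l|^3 .\tag{14}$$
Hats denote objects built from the $y_l$. Thus $\hat{\mathcal B}_l(g)=g^{-1}+\mathcal R_{y_l}(g)$, and $\hat{\mathcal B}$ is given by (10).

For complex $a,\tilde a,b$ of modulus less than $5$, Lemma 3 allows us to write
$$\sum_l\mathcal R_{y_l}\begin{pmatrix}a&-ib\\-ib&\tilde a\end{pmatrix}=\begin{pmatrix}P&-ibQ\\-ibQ&\tilde P\end{pmatrix}.$$
Here $P,\tilde P,Q$ are holomorphic functions of $a$, $\tilde a$ and $t=b^2$. They differ from $\gamma a$, $\bar\gamma\tilde a$, $1$ by $O(\delta)$; for $Q$ this uses the maximum principle in $b$.

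At $g=(a,-b)\in\mathbb V$, that is for $\tilde a=\bar a$ and real $b$, we obtain
$$\hat{\mathcal B}(g)=(\hat\Psi_1,b\hat\Psi_2),\qquad \hat\Psi(a,t)=\Big(\frac{\bar a}\sigma+P,\ \frac1\sigma-Q\Big),\qquad\sigma=|a|^2+t .\tag{15}$$
For $b\ne0$, the condition $\hat{\mathcal B}(g)=(z,0)$ is therefore equivalent to the *master equations*
$$z=\bar a\,Q+P,\qquad(|a|^2+t)\,Q=1 .\tag{16}$$
They make sense also for $t\le0$.

To solve them, regard $\bar z,\bar a$ as independent variables $\tilde z,\tilde a$ and adjoin the equation $\tilde z=aQ+\tilde P$. In the unknowns $a,\tilde a$ and $\sigma=a\tilde a+t$ the system reads
$$\tilde a+\gamma a=z+O(\delta),\qquad a+\bar\gamma\tilde a=\tilde z+O(\delta),\qquad\sigma=1+O(\delta),$$
with holomorphic error terms. Suppose that the unperturbed solution has $|a|,|\tilde a|<3$. For $\delta\le\delta_0(\gamma_0)$, Cauchy's estimates show that the system is the fixed point equation of a contraction on the unit polydisc around that solution.

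The fixed point is holomorphic in $(z,\tilde z)$. By uniqueness, $\tilde a=\bar a$ and $t\in\mathbb R$ when $\tilde z=\bar z$. Applying Cauchy's estimates once more, we obtain a real-analytic solution of (16) with
$$\|\hat a-a_\gamma\|_{C^2(\Omega)}+\|\hat t-t_\gamma\|_{C^2(\Omega)}\le C\delta .\tag{17}$$
Put $\hat{\mathcal D}=\{z\in\Omega:\hat t>0\}$ and $\hat\rho=\pi^{-1}\partial_{\bar z}\hat a=\rho_\gamma+O(\delta)$. After decreasing $\delta_0$, the following remarks hold.

**Remark 1.** The contraction argument applies to any holomorphic $P,\tilde P,Q$ close enough to $\gamma a,\bar\gamma\tilde a,1$. The solution and its first derivatives are Lipschitz functions of these data in the supremum norm. They are holomorphic in any parameter on which the data depend holomorphically.

**Remark 2.** By (17), $\hat t$ is strictly concave, and $|\nabla\hat t|\ge c$ near its zero set. So $\hat{\mathcal D}$ is strictly convex, has an analytic boundary, and lies between $(1-C\delta)\mathcal D_\gamma$ and $(1+C\delta)\mathcal D_\gamma$. In $\hat{\mathcal D}$ we have $\hat t\asymp\operatorname{dist}(z,\partial\hat{\mathcal D})$.

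**Remark 3.** For $\delta=0$, $\hat\Psi=(\bar a/\sigma+\gamma a,\,1/\sigma-1)$. At $\sigma=1$, its differential in the variables $(a,\sigma)$ is block triangular and invertible. Hence $\|D\hat\Psi(\hat a,\hat t)^{-1}\|\le C$ on $\Omega$ for $\delta\le\delta_0$. By (15), $D\hat{\mathcal B}$ is invertible at the solution whenever $\hat t>0$.

We now fix $\epsilon=\min\{10^{-3},\delta_0\}$.

### B. The spectral domain and the density

**Theorem 1.** *Assume (2) and $\max_l\|x_l\|\le\epsilon$. Let $(a,t)$ be the solution of (16) for $y_l=x_l$. Then*
$$\mu_S=\rho\,\mathbf 1_{\mathcal D}\,d^2z,\qquad\rho=\pi^{-1}\partial_{\bar z}a,\qquad\mathcal D=\{z\in\Omega:t>0\}.$$
*The domain $\mathcal D$ is strictly convex, has an analytic boundary, and lies between $(1\pm C\Lambda_3)\mathcal D_\gamma$. The function $\rho$ is positive and real-analytic on $\Omega$, and $|\rho-\rho_\gamma|\le C\Lambda_3$.*

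*Proof.* Here $\delta=\Lambda_3\le\epsilon$. For $z\in\mathcal D$, Lemma 3 and Remark 3 allow us to apply Lemma 2 at $g=(a,-\sqrt t)$. So $\mu_S$ has density $\rho$ in $\mathcal D$. In particular $\rho$ is real in $\mathcal D$, hence in $\Omega$. In view of (17) and Remark 2, it remains to show that $\mu_S(\mathcal D)=1$.

On $\partial\mathcal D$ we have $t=0$. There (16) and property 2 of Lemma 3 give $z=1/a+P_0(a)$, with $P_0$ holomorphic in $|a|<5$. As $z$ runs along $\partial\mathcal D$, the point $a$ winds once clockwise around zero, because $a_\gamma$ reverses orientation. By Stokes' theorem,
$$\mu_S(\mathcal D)=\frac1{2\pi i}\oint_{\partial\mathcal D}a\,dz=\frac1{2\pi i}\oint\Big(-\frac1a+aP_0'(a)\Big)da=1 .\qquad∎$$

### C. Corrections of all orders

**Theorem 2.** *In the model (3), let $x$ be bounded and put $h=L^{-1/2}$. For all large $L$, Theorem 1 applies, and*
$$\rho=\rho_\gamma+\sum_{j\ge1}h^j\rho_j,\qquad t=t_\gamma+\sum_{j\ge1}h^jt_j,$$
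*with uniform convergence on $\Omega$. The coefficients $\rho_j,t_j$ are polynomials in $z,\bar z$, determined by the $*$-moments of $x$ of order at most $j+2$.*

*Proof.* The sum of the $R$-transforms is
$$\sum_{n\ge2}h^{n-2}\mathcal K^x_n(g).\tag{18}$$
By (13), it is holomorphic for small complex $h$ and differs from $\mathcal K_2^x$ by $O(|h|)$. Remark 1 gives the convergence. At order $h^j$, the equations (16) express $\bar a_j+\gamma a_j$, and then $t_j$, as polynomials in the coefficients already found. Only $\mathcal K^x_2,\dots,\mathcal K^x_{j+2}$ enter. ∎

#### Example 1: Unitary summands

Let $x=u$ be unitary, with $m_n=\tau(u^n)$ and $m_1=0$. For centered arguments, $\mathsf k_3$ is the third moment, and
$$\mathsf k_4(v_1,v_2,v_3,v_4)=\tau(v_1v_2v_3v_4)-\tau(v_1v_2)\tau(v_3v_4)-\tau(v_1v_4)\tau(v_2v_3).$$
Formula (12) then gives, up to $O(h^3)$,
$$\begin{aligned}P&=m_2a+h\,m_3a^2+h^2\big[(m_4-2m_2^2)a^3+t(2m_2a+|m_2|^2\bar a)\big],\\ Q&=1+h^2\big[t-2\operatorname{Re}(m_2a^2)-|m_2a|^2\big].\end{aligned}\tag{19}$$
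At first order, $a_1=(\bar m_2m_3a_\gamma^2-\bar m_3\bar a_\gamma^2)/(1-|m_2|^2)$. This is the correction found in [1].

When $m_2=0$ one obtains
$$\pi\rho=1+\frac{(2+4|m_3|^2)|z|^2-1}L+O(h^3),\qquad t=1-|z|^2+2h\operatorname{Re}(\bar m_3z^3)+O(h^2).\tag{20}$$
In particular, if $u$ is uniformly distributed on the cube roots of unity, then $\mu_{S_L}(|z|>1)\ge cL^{-1/2}$ for large $L$.

## IV. Summing square-integrable operators

### A. Truncation

We return to the general model (1)–(2). Put
$$y_l=x_l\mathbf 1_{[0,\epsilon]}(|x_l|),\qquad\theta_l=\operatorname{rank}(x_l-y_l),\qquad\Theta=\sum_l\theta_l .$$
The remainders $r_l=x_l-y_l$ satisfy $\epsilon^2\theta_l\le\epsilon\|r_l\|_1\le\|r_l\|_2^2$ and $\sum_l\|r_l\|_2^2\le\epsilon^{-2}\Lambda_4$. Moreover,
$$|\tau(y_l)|\le\|r_l\|_1,\qquad\|x_l\|_2^2-\|y_l\|_2^2=\|r_l\|_2^2,\qquad|\tau(x_l^2-y_l^2)|\le2\epsilon\|r_l\|_1+\|r_l\|_2^2 .$$
Hence
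$$\delta\le C\Lambda_3,\qquad\Theta\le C\Lambda_4\le C\Lambda_{7/2}\le C\Lambda_3 .\tag{21}$$

Assume $\delta\le\delta_0$. For $z\in\hat{\mathcal D}$, put $\hat g=(\hat a,-\hat t^{1/2})$ and $\hat\omega_l=\hat{\mathcal B}_l(\hat g)$. By (16), $|\hat g|=1+O(\delta)$. By (9) and Lemma 3, $\operatorname{ht}\hat\omega_l\asymp\hat t^{1/2}$.

The difference $\Delta_l=\Gamma_{x_l}-\Gamma_{y_l}=\Gamma_{x_l}(X_l-Y_l)\Gamma_{y_l}$ has rank at most $\theta_l$. We measure the effect of the truncation at $z$ by
$$\kappa_l=\theta_l+\|\Delta_l(\hat\omega_l)\|_2^2,\qquad\kappa(z)=\sum_l\kappa_l .\tag{22}$$
Since $\|\Delta_l(\omega)\|\le2/\operatorname{ht}\omega$, we always have
$$\kappa\le C\Theta/\hat t .\tag{23}$$
If $x_l$ is normal with spectral law $\mu_l$, then $\|\Delta_l(\omega)\|_2^2=\int_{|\xi|>\epsilon}|(\omega-\xi)^{-1}-\omega^{-1}|^2d\mu_l(\xi)$, where $\xi$ is identified with $(\xi,0)\in\mathbb V$. As $|\hat\omega_l|\asymp1$, this gives
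$$\kappa_l\asymp\theta_l+\int_{|\xi|>\epsilon}\frac{d\mu_l(\xi)}{|\hat\omega_l-\xi|^2}.\tag{24}$$

### B. Stability of the master equations

**Lemma 4.** *There is $c_1>0$ with the following property. Let $\delta\le\delta_0$, $z\in\hat{\mathcal D}$ and $\kappa(z)\le c_1\hat t(z)$. Then $\mu_S$ has a real-analytic density $\rho$ near $z$, and*
$$|\rho(z)-\hat\rho(z)|\le C\kappa(z)/\hat t(z).\tag{25}$$
*If moreover $\gamma=0$ and $|z|\ge\frac12$, then the Cauchy transform $a$ of $\mu_S$ satisfies*
$$\operatorname{Re}\big(za(z)\big)\le|z|^2-c\kappa(z)+C(\delta+\Theta).\tag{26}$$

*Proof.* The constant $c_1$ is chosen last.

**Step 1: Resolvent estimates.** Let $U\subset\mathbb V$ be the ball of radius $2c_2\hat t^{1/2}$ around $\hat g$. For small $c_2$, the first two derivatives of $\hat{\mathcal B}_l$ are bounded by $C$ on $U$, and every $g=(a,-b)\in U$ satisfies
$$b\asymp\hat t^{1/2},\qquad|\hat{\mathcal B}_l(g)-\hat\omega_l|\le\tfrac13\operatorname{ht}\hat\omega_l .$$

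With $v=\omega-\omega'$, the resolvent identity gives
$$\Delta_l(\omega')=\Delta_l(\omega)+\Delta_l(\omega)\,v\,\Gamma_{x_l}(\omega')+\Gamma_{y_l}(\omega)\,v\,\Delta_l(\omega').$$
If $|v|$ is at most half of each of the two heights, it follows that $\|\Delta_l(\omega')\|_2\le3\|\Delta_l(\omega)\|_2$. So at every point of $\hat{\mathcal B}_l(U)$,
$$\tfrac19(\kappa_l-\theta_l)\le\|\Delta_l\|_2^2\le9\kappa_l,\qquad\|\Delta_l\|_1\le3\sqrt{\theta_l\kappa_l}\le3\kappa_l .\tag{27}$$
The $L^1$ bound uses the rank of $\Delta_l$.

**Step 2: Inverting the Green functions.** On $U$ we have $\mathcal G_{x_l}(\hat{\mathcal B}_l(g))=g+f_l(g)$, where $f_l=E\Delta_l\circ\hat{\mathcal B}_l$. The derivative of $E\Delta_l$ in a direction $v$ is
$$-E\big[\Delta_lv\Gamma_{y_l}+\Gamma_{y_l}v\Delta_l+\Delta_lv\Delta_l\big],$$
and $\|\Gamma_{y_l}\|\le C$ by Lemma 3. So (27) gives $|f_l|\le C\sqrt{\theta_l\kappa_l}$ and $\|Df_l\|\le C\kappa_l$.

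Let $U'$ be the ball concentric with $U$ and of half its radius. Since $\kappa_l\le c_1\hat t$, for $g\in U'$ the equation $g_l=g-f_l(g_l)$ has a unique solution $g_l\in U$. It is analytic in $g$, with $|g_l-g|\le C\sqrt{\theta_l\kappa_l}$ and $\|Dg_l-I\|\le C\kappa_l$.

Put $\mathcal B_l(g)=\hat{\mathcal B}_l(g_l)\in\mathbb V_+$. Then $\mathcal G_{x_l}(\mathcal B_l(g))=g$. The function (10) satisfies, on $U'$,
$$|\mathcal B-\hat{\mathcal B}|\le C\sqrt{\Theta\kappa},\qquad\|D\mathcal B-D\hat{\mathcal B}\|\le C\kappa .\tag{28}$$

**Step 3: The height.** Let $n_l=\|\Gamma_{x_l}(\mathcal B_l(g))\|_2^2$ and $\hat n_l=\|\Gamma_{y_l}(\hat{\mathcal B}_l(g))\|_2^2$. Both lie between $|g|^2$ and $C$, and $\hat n_l$ is Lipschitz in $g$. Writing $\Gamma_{x_l}=\Gamma_{y_l}+\Delta_l$, we get
$$n_l-\hat n_l=\|\Delta_l(\mathcal B_l(g))\|_2^2+O\big(\sqrt{\theta_l\kappa_l}\big).$$
By (9), $\operatorname{ht}(\mathcal B-\hat{\mathcal B})=-b\lambda$, where $\lambda=\sum_l(1/\hat n_l-1/n_l)$. So (27) gives
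$$|\lambda|\le C\kappa,\qquad\lambda\ge c\kappa-C\sqrt{\Theta\kappa}.\tag{29}$$
From (28) and (29), the derivatives of $\lambda$ in $a$ and $b$ are $O(\kappa/b)$.

**Step 4: Solving the equations.** Write $\mathcal B=(\Psi_1,b\Psi_2)$ as in (15), and use the variables $(a,t)$ with $t=b^2$. Then $\Psi_2=\hat\Psi_2-\lambda$ and $\partial_t=(2b)^{-1}\partial_b$. Steps 2 and 3 yield
$$|\Psi-\hat\Psi|\le C\kappa,\qquad\|D\Psi-D\hat\Psi\|\le C\kappa/\hat t .$$
For small $c_3$, the ball of radius $c_3\hat t$ around $(\hat a,\hat t)$ corresponds to a subset of $U'$.

Let $A=D\hat\Psi(\hat a,\hat t)$, so that $\|A^{-1}\|\le C$ by Remark 3. On this ball, the map $w\mapsto w-A^{-1}(\Psi(w)-(z,0))$ has Lipschitz constant $O(c_3+c_1)$, and it moves the center by $O(\kappa)$. For small $c_3$ and then small $c_1$, it has a fixed point within $C\kappa$ of the center. At the fixed point,
$$\Psi=(z,0),\qquad(D\Psi)^{-1}=A^{-1}+O(\kappa/\hat t).$$
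Lemma 2 applies. Since $\partial_{\bar z}a$ is read off from $(D\Psi)^{-1}$, we obtain (25).

If $\gamma=0$, the equation $\Psi=(z,0)$ says that
$$z=\bar a/\sigma+O\big(\delta+\sqrt{\Theta\kappa}\big),\qquad1/\sigma=1+\lambda+O(\delta).$$
Hence $za=|z|^2(1-\lambda)+O(\kappa^2+\delta+\sqrt{\Theta\kappa})$. We insert (29), absorb $\kappa^2$ using $\kappa\le2c_1$, and absorb $\sqrt{\Theta\kappa}$ by Young's inequality. This gives (26). ∎

### C. Central limit theorem

**Theorem 3.** *Let $x_1,\dots,x_L\in L^2$ be $*$-free and satisfy (2).*

1. *The three bounds (7) hold.*
2. *If $t_\gamma(z)\ge C\Lambda_4^{1/2}$, then $\mu_S$ has a real-analytic density $\rho$ near $z$, and*
$$|\rho(z)-\rho_\gamma|\le C\big(\Lambda_3+\Lambda_4\,t_\gamma(z)^{-2}\big).$$
3. *Consider a sequence of such sums, with the same $\gamma_0$, in which $\sum_l\tau(|x_l|^2\mathbf 1_{|x_l|>s})\to0$ for every $s>0$. Then $d(\mu_S,\nu_\gamma)\to0$. This covers the model (3) with no moment beyond the second.*

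*Proof.* We may assume $\delta\le\delta_0$. Otherwise $\Lambda_3\ge c$ by (21), and for large $C$ part 1 is trivial and part 2 is empty.

Both measures have mass one, so $d(\mu_S,\nu_\gamma)=\sup_A(\nu_\gamma(A)-\mu_S(A))$. On the part of $\mathcal D_\gamma$ where Lemma 4 applies we use (25). On the rest we discard $\mu_S$. With Remark 2, this gives
$$d(\mu_S,\nu_\gamma)\le C\delta+C\int_{\hat{\mathcal D}}\min\{1,\kappa/\hat t\}\,d^2z .\tag{30}$$

Split $\hat{\mathcal D}$ into the shells $A_s=\{s/2<\hat t\le s\}$, for $s=2,1,\frac12,\dots$. The shell $A_s$ lies within distance $Cs$ of $\partial\hat{\mathcal D}$. The level curves of the distance to $\partial\hat{\mathcal D}$ are convex, so each has length at most $2\pi r$ inside a disc of radius $r$. Hence $A_s$ has area at most $Cs$, and its part in such a disc has area at most $Crs$.

*Arbitrary summands.* By (23), the integral in (30) is at most
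$$C\sum_s\min\{s,\Theta/s\}\le C\Theta^{1/2}.$$
The first bound in (7) follows from (21) and $\Lambda_3\le\Lambda_4^{1/2}$.

*Normal summands.* We have $\hat g=\mathcal G_{y_l}(\hat\omega_l)$ and $\|\Gamma_{y_l}(\hat\omega_l)\|\le C$. So (17) and the resolvent identity give
$$c|z-z'|\le|\hat g(z)-\hat g(z')|\le C|\hat\omega_l(z)-\hat\omega_l(z')| .$$
For $\xi\in\mathbb C$, the set $\{z\in A_s:|\hat\omega_l(z)-\xi|\le r\}$ therefore has diameter at most $Cr$ and area at most $Crs$. It is empty for $r<c\sqrt s$, since $\operatorname{ht}\hat\omega_l\asymp\sqrt s$. Thus
$$\int_{A_s}\frac{d^2z}{|\hat\omega_l(z)-\xi|^2}\le C\int_{c\sqrt s}^\infty\frac{rs}{r^3}\,dr\le C\sqrt s .$$
By (24), $\int_{A_s}\kappa\,d^2z\le C\Theta\sqrt s$. The integral in (30) is now at most
$$C\sum_s\min\{s,\Theta s^{-1/2}\}\le C\Theta^{2/3},$$
and (21) gives the second bound.

*The unitary model.* If all $|w_l|\le\epsilon$, the third bound follows from Theorem 1. Otherwise $\Lambda_3\ge\epsilon^3$ and it is trivial.

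For part 2, the hypothesis and (17) give $\hat t\ge t_\gamma/2$. By (21) and (23), $\kappa/\hat t\le C'\Lambda_4t_\gamma^{-2}$. This is at most $c_1$ when the constant in the hypothesis is large, and then (25) applies.

Part 3 follows from part 1, because $\Lambda_4\le s^2+\sum_l\tau(|x_l|^2\mathbf 1_{|x_l|>s})$. ∎

### D. Corrections under finitely many moments

From here on, constants may also depend on $x$.

**Theorem 4.** *In the model (3), let $x\in L^{n+2}$ for an integer $n\ge0$. Define $\rho_1,\dots,\rho_n$ from the moments of $x$ as in Theorem 2. On each compact subset of $\mathcal D_\gamma$, the measure $\mu_{S_L}$ has a density $\rho$ for large $L$, and uniformly there*
$$\rho=\rho_\gamma+\sum_{j=1}^nL^{-j/2}\rho_j+o(L^{-n/2}).$$

*Proof.* Put $\hat x=x\mathbf 1_{[0,\epsilon\sqrt L]}(|x|)$. The rank $\theta$ of $x-\hat x$ is $o(L^{-(n+2)/2})$, so $\Theta=o(L^{-n/2})$. Also $\delta\to0$. By (23) and (25), $\rho-\hat\rho=o(L^{-n/2})$ on compact subsets of $\mathcal D_\gamma$.

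The function $\hat\rho$ is determined by $\sum_{k\ge1}L^{1-k/2}\mathcal K^{\hat x}_k$. By Hölder's inequality, corresponding $*$-moments of $x$ and $\hat x$ of order $j\le n+2$ differ by at most
$$j\,\|x\|_{n+2}^{j-1}\,\|x-\hat x\|_{n+2}\,\theta^{1-j/(n+2)}=o\big(L^{-(n+2-j)/2}\big).$$
Replacing $\hat x$ by $x$ in the terms with $k\le n+2$ therefore costs $o(L^{-n/2})$. By (13), the remaining terms add up to at most $CL^{-(n+1)/2}\tau|\hat x|^{n+3}$. This is $o(L^{-n/2})$ by dominated convergence.

By Remark 1, $\hat\rho$ is within $o(L^{-n/2})$ of the function obtained from the terms of (18) up to $\mathcal K^x_{n+2}$. That function is holomorphic in $h$, and its first Taylor coefficients are $\rho_\gamma,\rho_1,\dots,\rho_n$. ∎

### E. The optimal rates

For $p>2$ put
$$\alpha(p)=\min\Big\{\frac{p-2}4,\frac12\Big\},\qquad\alpha_{\rm nor}(p)=\min\Big\{\frac{p-2}3,\frac12\Big\}.$$

**Theorem 5.** *In the model (3), if $x\in L^p$, then $d(\mu_{S_L},\nu_\gamma)=O(L^{-\alpha(p)})$. For every $\alpha>\alpha(p)$ there is an $x\in L^p$ with $\gamma=0$ such that*
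$$\limsup_{L\to\infty}L^\alpha\sup_{R>0}\big|\mu_{S_L}(|z|<R)-\nu_0(|z|<R)\big|=\infty .$$
*Both statements hold within the class of normal $x$, with $\alpha_{\rm nor}$ in place of $\alpha(\cdot)$.*

*Proof.* The upper bounds follow from (7), because $\Lambda_k\le L^{1-j/2}\tau|x|^j$ for $j=\min\{p,k\}$. When the exponent equals $\frac12$, its optimality is shown by Example 1.

Suppose now that the exponent is less than $\frac12$. It is then less than $\alpha_0=(\min\{p,3\}-2)/2$. By (21), every $x\in L^p$ has $\delta+\Theta=O(L^{-\alpha_0})$.

Take $p'>p$ close to $p$. Let $r$ be a scalar random variable that equals $2^j$ with probability $A2^{-jp'}$, for $j\ge1$, and vanishes otherwise. We take $x=r\otimes v$, where $v$ is a Haar unitary or a nilpotent Jordan block of size $m\ge2$. We choose $A$ so that $\|x\|_2=1$. This is possible, since it requires $\mathbb Er^2\le2$ and hence $\mathbb P(r\neq0)\le\frac12$. Then $x\in L^p$ and $\tau(x)=\tau(x^2)=0$. Let $L$ run through the powers of $4$. We have $\Theta\asymp L^{1-p'/2}$.

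Consider a circle $|z|=R$ with $s=1-R^2\to0$ and $s\gg L^{-\alpha_0}$. On it, $\hat t\sim s$ by (17). The $R$-transforms of the summands are equal, so each is $O(1/L)$. Hence $|\hat\omega_l|=1+O(\delta+1/L)$, and $\hat\omega_l=(\zeta,\eta)$ satisfies
$$\eta\asymp\sqrt s,\qquad|\zeta|=1+O(s).$$
Suppose that $\kappa\le c_1\hat t$ on the whole circle. The mean of $za(z)$ over the circle is $\mu_{S_L}(|z|<R)$, so (26) gives
$$\nu_0(|z|<R)-\mu_{S_L}(|z|<R)\ge c\min_{|z|=R}\kappa-CL^{-\alpha_0}.\tag{31}$$
It remains to choose $s$ and estimate $\kappa$ in the two cases.

#### Example 2: Normal summands

Let $v$ be a Haar unitary. The spectral law of $x/\sqrt L$ is carried by the origin and by circles whose radii $\varrho$ are powers of $2$. The unit circle has mass $AL^{-p'/2}$. The mean of $|\hat\omega_l-\xi|^{-2}$ over $|\xi|=\varrho$ is
$$\big[(|\zeta|-\varrho)^2+\eta^2\big]^{-1/2}\big[(|\zeta|+\varrho)^2+\eta^2\big]^{-1/2}.$$
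This is of order $s^{-1/2}$ for $\varrho=1$ and is bounded for the other radii. By (24), $\kappa\asymp\Theta s^{-1/2}$.

Take $s=M\Theta^{2/3}$, with a constant $M$ so large that $\kappa\le c_1\hat t$. Then $\kappa\asymp s\asymp L^{-\alpha'}$, where $\alpha'=(p'-2)/3$. For $p'$ close to $p$ we have $\alpha'<\min\{\alpha,\alpha_0\}$, and (31) proves the claim.

#### Example 3: Nilpotent summands

Let $v=J$ be the $m\times m$ nilpotent Jordan block. Take $s=M\Theta^{1/2}$, with $M$ so large that (23) gives $\kappa\le c_1\hat t$.

Write $\varrho=r/\sqrt L$. For $\varrho>0$, the matrix $\zeta-\varrho J$ maps the vector $\big(1,\zeta/\varrho,\dots,(\zeta/\varrho)^{m-1}\big)$ to a vector of length $|\zeta|^m\varrho^{1-m}$. Since $|\zeta|\le2$, its smallest singular value is at most $2\sqrt s$ on the event
$$\varrho\ge2s^{-1/(2m-2)} .$$
This event has probability at least $cL^{-p'/2}s^{p'/(2m-2)}$. On it, the squared normalized Hilbert–Schmidt norm of $\Gamma_{x_l}(\hat\omega_l)$ is at least $c/s$, while $\Gamma_{y_l}(\hat\omega_l)$ is bounded. Therefore
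$$\kappa\ge c\,\Theta\,s^{-1+p'/(2m-2)}\ge c'L^{-\alpha'},\qquad\alpha'=\frac{p'-2}4\Big(1+\frac{p'}{2m-2}\Big).$$
For $p'$ close to $p$ and $m$ large, $\alpha'<\min\{\alpha,\alpha_0\}$. Then $s\gg L^{-\alpha_0}$, and (31) completes the proof of Theorem 5. ∎

## V. Conclusions

### A. Summary

All results concern the Brown measure of a sum of free centered operators satisfying (2).

- The central limit theorem of [1] holds in total variation under Lindeberg's condition, with the bounds (7).
- For identically distributed summands in $L^p$, the best exponents are $\alpha(p)$ and $\alpha_{\rm nor}(p)$. With a third moment they are $\frac14$ and $\frac13$. They cannot be improved even if only centered discs are tested.
- For summands of small norm, the master equations (16) give the whole measure. This covers zero-drift unitaries of arbitrary distributions with small weights.
- The first correction of [1] begins an expansion that holds inside the ellipse to the order allowed by the moments. For bounded summands and large $L$, it converges and also describes the boundary.

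### B. Open problems

- Determine how the constants behave as $|\gamma|\to1$, and describe the crossover to the Hermitian theory.
- Find the analogues of (7) for non-elliptic limits, such as those arising from heavy-tailed summands.
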